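# Polynomial-Time Global Optimization of the Sparsity Constrained Likelihood on Typical Data from Bounded-Degree Tensor-variate Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sparsity constrained maximum likelihood estimator for the sparse tensor-variate Gaussian graphical model (STGGM). It is defined by a non-convex combinatorial program, and existing efficient algorithms are only known to match its statistical error. We prove that its global optimum can be computed in polynomial time with probability tending to one. We assume that the factors have bounded degree, bounded spectrum and dimensions of order $p$, and that each mode has $N\ge p^{1+\delta}$ fibers. The nonzero entries must exceed a large constant times $\sqrt{\log p/N}$, and each sparsity budget must lie between the true sparsity and $p^{1+\gamma}$ for a small $\gamma>0$. One tensor of order three suffices, and no initial estimator is required. We also prove that the problem becomes NP-hard under randomized reductions, on data drawn from the model itself, if the budget falls below the true sparsity by any fixed fraction or if the constant in the signal condition is lowered to one.

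## 1 INTRODUCTION

Brain images and many other data sets are arrays with several modes. The tensor-variate Gaussian graphical model (He et al., 2014) attaches one graph to each mode. It assumes that a tensor $\mathcal T\in\mathbb R^{m_1\times\cdots\times m_K}$ satisfies

$$\mathrm{vec}(\mathcal T)\sim\mathcal N(0,\Sigma_K^*\otimes\cdots\otimes\Sigma_1^*),\tag{1.1}$$

where each precision matrix $\Omega_k^*=(\Sigma_k^*)^{-1}$ has only $s_k^*$ nonzero entries.

Xu et al. (2017) proposed to maximize the likelihood subject to a budget of $s_k$ nonzero entries in the $k$-th factor. They attacked this program by alternating gradient descent with hard thresholding (AltGD). Their theory takes $s_k\ge36s_k^*$ and bounds the distance from the iterates to the true factors. It does not say whether the estimator itself can be computed. For $K=1$ the program is a cardinality constrained form of covariance selection (Dempster, 1972), which is usually relaxed because it is regarded as intractable.

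Knowing the true graphs does not settle the question. When $s_k>s_k^*$, the optimum spends its surplus on the false edges that best fit the noise. These compete through the true correlations, the log-determinant, the Kronecker product and the budgets. We show that AltGD with a small step size then has exponentially many fixed points that are not optimal.

In this paper, we prove that under the assumptions of Section 4 the program can nevertheless be solved to global optimality in polynomial time. Our algorithm screens the false edges, exchanges a bounded number of them at a time, and uses gradient descent on fixed supports. We also show that both the lower bound on the budget and the signal condition are needed unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The true sparsity is therefore a sharp computational threshold.

The main idea is to reveal the noise in stages of decreasing size. Each stage settles most of the remaining near-ties between false edges. The unsettled edges become rarer and so interact less, which allows the next, smaller stage to act. After a bounded number of stages only a bounded number of decisions remain.

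Section 2 reviews related work, Section 3 describes the estimator and the algorithm, and Section 4 states the theory. Section 5 concludes, and the appendices contain the proofs.

**Notation** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The number of nonzero entries of $A$ is $\|A\|_{0,0}$, and $\triangle$ is the symmetric difference of sets. With $n$ samples, we put $m=\prod_km_k$, $p=\max_km_k$, $N_k=nm/m_k$ and $N=nm/p$.

## 2 RELATED WORK

When $K=1$, the best tree can be found in polynomial time (Chow and Liu, 1968), while the likelihood problem for Markov networks of bounded treewidth is NP-hard (Srebro, 2003). Bertsimas et al. (2020) solve the cardinality constrained problem by integer programming, without a polynomial time bound. Hard thresholding competes with solutions sparser than its own output (Jain et al., 2014). With strong signals, $\ell_0$ methods can recover the true model (Shen et al., 2012; Zhu et al., 2020), but this does not identify the optimum for a larger budget.

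When $K\ge2$, Sun et al. (2015) and Xu et al. (2017) bound the statistical error of alternating algorithms. Without sparsity constraints the negative log-likelihood is geodesically convex (Wiesel, 2012), and its minimizer is analyzed by Franks et al. (2026) and He and Cheng (2026). We know of no polynomial-time global guarantee for budgets that are a constant multiple of the true sparsity, even for $K=1$.

Another line of work supplies several of our ideas. Screening variables into small connected groups follows Jin et al. (2014). Exchange search for $\ell_0$ problems is used by Hazimeh and Mazumder (2020). That random linear terms can make discrete optimization easy goes back to Beier and Vöcking (2006) and Gamarnik et al. (2014). Revealing randomness in stages is the sprinkling method of random graph theory.

## 3 THE ESTIMATOR AND THE PROPOSED ALGORITHM

### 3.1 Tensor Algebra

The mode-$k$ matricization $\mathcal T_{(k)}$ has the mode-$k$ fibers as its columns. For $\mathcal K\subseteq\{1,\dots,K\}$, we denote by $V_{\mathcal K}$ the Kronecker product with $V_k$ in each position $k\in\mathcal K$ and identities elsewhere.

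### 3.2 Estimator

Let $\widehat\Sigma=n^{-1}\sum_i\mathrm{vec}(\mathcal T_i)\mathrm{vec}(\mathcal T_i)^\top$ for independent samples from (1.1), and let

$$q_n(\Omega_1,\dots,\Omega_K)=\frac1m\mathrm{tr}\big[\widehat\Sigma(\Omega_K\otimes\cdots\otimes\Omega_1)\big]-\sum_k\frac1{m_k}\log|\Omega_k|.\tag{3.1}$$

The estimator of Xu et al. (2017) solves

$$\min_{\Omega_1,\dots,\Omega_K\succ0}q_n(\Omega_1,\dots,\Omega_K)\quad\text{subject to }\|\Omega_k\|_{0,0}\le s_k\text{ for all }k.\tag{3.2}$$

The following definitions refer to the true graphs, which the algorithm recovers in its first step. Let $\mathcal E$ be the set of non-adjacent pairs of distinct vertices, over all modes. A set $E\subseteq\mathcal E$ is *balanced* if it has $b_k=\lfloor(s_k-s_k^*)/2\rfloor$ pairs in mode $k$. Let $F(E)$ be the supremum of $-nmq_n/2$ over factors supported on the true supports together with $E$.

The *distance* between two pairs is the least $r$ such that their endpoints can be matched within graph distance $r$. It is infinite across modes.

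### 3.3 Algorithm

Algorithm 1 evaluates $F$, and Algorithm 2 searches over supports. The tuning parameters are $\mu,c_1,c_2,\lambda,R$ and $L$.

**Algorithm 1** Gradient Descent on a Fixed Support

1. **Input:** a set $E$, an accuracy $\varepsilon$, and the initial factors from Algorithm 2.
2. Repeat the following $O(\log(p/\varepsilon))$ times.
   - Rescale the factors, keeping their Kronecker product fixed, so that $\mathrm{tr}\,\Omega_k=m_k$ for $k\ge2$.
   - Let $\Gamma_k$ be the restriction of $m_k\nabla_kq_n$ to the allowed support.
   - For the $k$ with the largest $\|\Gamma_k\|_F$, replace $\Omega_k$ by $\Omega_k-\mu\Gamma_k$.

**Algorithm 2** Screening and Exchange

1. **Initialize.** Let $S_k=N_k^{-1}\sum_i\mathcal T_{i(k)}\mathcal T_{i(k)}^\top$. As in Cai et al. (2011), obtain column $j$ of factor $k$ by minimizing $\|w\|_1$ subject to $\|S_kw-e_j\|_\infty\le c_1\sqrt{\log p/N}$. Symmetrize, delete the entries of magnitude below $c_2\sqrt{\log p/N}$, and rescale the first factor to minimize $q_n$. Use the resulting supports as the graphs.
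2. **Screen.** Consider all $B\subseteq\mathcal E$ consisting of one pair, or of two pairs at distance at most $R$. Let $\widehat{\mathcal C}$ be the union of those with $F(B)-F(\emptyset)\ge\lambda|B|$.
3. **Exchange.** Take any balanced $E\subseteq\widehat{\mathcal C}$. While some balanced $E'\subseteq\widehat{\mathcal C}$ has $|E\triangle E'|\le L$ and $F(E')>F(E)+3p^{-7}$, replace $E$ by $E'$.
4. **Output.** Run Algorithm 1 with accuracy $\varepsilon$ on every balanced $E'\subseteq\widehat{\mathcal C}$ with $|E\triangle E'|\le L$. Return the best result.

In Steps 2 and 3, $F$ is evaluated to accuracy $p^{-7}$.

## 4 MAIN THEORY

We fix $K\ge1$, $\nu\ge2$, $d\ge1$ and $\delta\in(0,1]$, and let $p\to\infty$.

**Assumption 4.1.** For every $k$, the eigenvalues of $\Omega_k^*$ lie in $[1/\nu,\nu]$, its graph has maximum degree at most $d$, and $m_k\ge p/\nu$. Moreover, $N\ge p^{1+\delta}$.

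The last condition allows $n=1$ when $K\ge3$. It requires $n$ of order $p^\delta$ when $K=2$, and $n\ge p^{1+\delta}$ when $K=1$.

**Theorem 4.2.** There are constants $\gamma>0$ and $C_*$, and a choice of tuning parameters, determined by $K,\nu,d,\delta$, with the following property. Suppose that Assumption 4.1 holds and that every nonzero entry satisfies

$$|(\Omega_k^*)_{ij}|\ge C_*\sqrt{\log p/N}.\tag{4.1}$$

Then with probability $1-o(1)$, simultaneously for all $\varepsilon\in(0,1)$ and all budgets

$$s_k^*\le s_k\le p^{1+\gamma},\tag{4.2}$$

the minimum in (3.2) is attained, and Algorithm 2 returns a feasible point whose objective is within $\varepsilon$ of it. The algorithm uses $\mathrm{poly}(nm,\log(1/\varepsilon))$ arithmetic operations. Every global minimizer is supported on one of the supports examined in Step 4.

**Remark 4.3.** The range (4.2) includes every constant multiple of $s_k^*$, and (4.1) has the order of the entrywise noise. No incoherence condition is imposed, and the graphs may be expanders. The exponent of the polynomial depends on $K,\nu,d,\delta$, and our proof makes it large.

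Hard thresholding alone does not have this guarantee.

**Corollary 4.4.** In the setting of Theorem 4.2, let each $s_k-s_k^*$ be even and put $b=\sum_kb_k$. Consider the AltGD map, which keeps the $s_k$ largest magnitudes of $\Omega_k-\eta_k\nabla_kq_n$. There is a constant $c>0$ such that, with probability $1-o(1)$, for $\eta_k\le cm_k$ this map has at least $p^{\gamma b/2}$ fixed points with distinct supports. At most $p^{O(1)}$ of them are global minimizers.

The next theorem shows that neither (4.1) nor the lower bound in (4.2) can be removed.

**Theorem 4.5.** Let $\nu=2$, $d=7$ and $m_k=p$. Let $n=n(p)$ be polynomially bounded and computable in time $\mathrm{poly}(p)$, with $N\ge p^{1+\delta}$. Weaken the hypotheses of Theorem 4.2 in either of two ways:

1. allow $s_k\ge(1-\eta)s_k^*$, for any fixed $\eta\in(0,1)$;
2. replace $C_*$ by $1$.

If a randomized polynomial-time algorithm then solves (3.2) to accuracy $1/(nm)$ with probability at least $2/3$ for every admissible model and budget, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

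## 5 CONCLUSIONS

Under Assumption 4.1 and conditions (4.1) and (4.2), the sparsity constrained estimator for STGGM can be computed to any accuracy in polynomial time with high probability. It becomes hard just below the true sparsity, and also when true edges are as weak as the best false ones. We do not cover a single square matrix, growing degrees or budgets near $p^2$, and the algorithm does not certify its output. The result is theoretical, and we report no experiments.

## A PROOF OF THE MAIN THEORY

Constants depend only on $K,\nu,d,\delta$, and "w.h.p." means with probability $1-o(1)$. We write $\Sigma_k$ for $\Sigma_k^*$. Condition (4.1) is not used before Lemma A.7.

We use two published results.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). For standard Gaussian $z$, we have $|z^\top Mz-\mathrm{tr}M|\le C(\sqrt t\|M\|_F+t\|M\|_2)$ with probability at least $1-2e^{-t}$.
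- **Covering numbers** (Zhang and Kileel, 2023, Theorem 2.6 and Lemma 2.15(c)). Take a polynomial map $\mathbb R^a\to\mathbb R^{a'}$ of degree at most $g$, and normalize its nonzero values to unit length. For $u<1$, the resulting set has a $u$-net of log-cardinality $O(a\log(2aa'g/u))$.

### A.1 Coordinates

Put $P_k=\Sigma_k^{1/2}\Omega_k\Sigma_k^{1/2}=I+\Delta_k$ and $X_k=\sqrt{N_k/2}\,\Delta_k$. Let $z=(z_1,\dots,z_n)$ be the whitened data, and let $\Xi=\sum_i(z_iz_i^\top-I)$. Unless stated otherwise, we rescale the factors so that $\mathrm{tr}\Delta_k=0$ for $k\ge2$. The log-likelihood ratio $\Lambda=\frac{nm}2[q_n(\Omega^*)-q_n(\Omega)]$ is then

$$\Lambda=\sum_k\frac{N_k}2\big[\log|I+\Delta_k|-\mathrm{tr}\Delta_k\big]-\frac12\sum_{\mathcal K\ne\emptyset}\langle\Xi,\Delta_{\mathcal K}\rangle .$$

Let $\mathcal L_k$ consist of the matrices $\Sigma_k^{1/2}V\Sigma_k^{1/2}$ with $V$ symmetric and supported on the support of $\Omega_k^*$. It contains $I$. For $e=\{i,j\}\in\mathcal E$ in mode $k$, put $U_e=(e_ie_j^\top+e_je_i^\top)/\sqrt2$. Let $A_e$ be the projection of $\Sigma_k^{1/2}U_e\Sigma_k^{1/2}$ onto $\mathcal L_k^\perp$, so $A_e$ is traceless.

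Write $X_k=\alpha_k+X_k(\beta)$, where $\alpha_k\in\mathcal L_k$ and $X_k(\beta)=\sum_e\beta_eA_e$, summed over mode $k$. Thus $\beta_e=\sqrt{N_k}(\Omega_k)_{ij}$. Let $H_{ee'}=\langle A_e,A_{e'}\rangle$ within a mode, and let it be zero across modes. Then

$$\Lambda=\langle y_0,\alpha\rangle-\tfrac12\|\alpha\|_F^2+\langle y,\beta\rangle-\tfrac12\beta^\top H\beta+\Psi .\tag{A.1}$$

Here $(y_0,y)$ is the score, and $\Psi=\Psi_{\det}+\Psi_{\rm mix}$. The term $\Psi_{\det}$ is the remainder of the log-determinants after second order, and $\Psi_{\rm mix}$ collects the terms with $|\mathcal K|\ge2$.

The matrix $\Sigma_k^{1/2}X_k(\beta)\Sigma_k^{1/2}$ vanishes on the true support and has inner product $(H\beta)_e$ with $U_e$. Hence

$$\Sigma_k^{-1/2}X_k(\beta)\Sigma_k^{-1/2}=\Omega_k^*\Big(\sum_e(H\beta)_eU_e\Big)\Omega_k^*.\tag{A.2}$$

So $H^{-1}$ is a principal submatrix of the map $V\mapsto\Omega_k^*V\Omega_k^*$ in each mode. Its spectrum lies in $[\nu^{-2},\nu^2]$, and its entries vanish beyond distance one.

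Truncating the Neumann series, in the spirit of Demko et al. (1984), gives matrices $H_r$ that vanish beyond distance $r$ and satisfy

$$\|H-H_r\|_2\le\nu^2\vartheta^r,\qquad\vartheta=1-\nu^{-4}.\tag{A.3}$$

A ball of radius $r$ contains at most $(d+1)^{2r}$ pairs. By Cauchy–Schwarz, each row of $H$ has $\ell_1$ norm $O((d+1)^r+p\vartheta^r)$. Taking $(d+1)^r\asymp\sqrt p$ bounds this by $p^{1-\sigma_0}$ for a constant $\sigma_0>0$. We set

$$\sigma=\min\Big\{\frac{\sigma_0}2,\frac\delta{30}\Big\},\quad\kappa=\frac\sigma{100},\quad\gamma=\frac\kappa4,\quad\tau=\frac\sigma{12},\quad D=p^{1+3\sigma},\quad\lambda_i=(1-i\kappa)\log p .$$

The algorithm uses $\lambda=\lambda_3$.

Call two pairs *adjacent* if their distance is at most $R$, a large constant fixed in Section A.3. Connected subsets and components of subsets of $\mathcal E$ refer to this adjacency. Let $H^\circ_E$ be the block diagonal part of $H_{EE}$ along the components of $E$. By (A.3), for large $R$,

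$$(1-\kappa/10)H_E^\circ\preceq H_{EE}\preceq(1+\kappa/10)H_E^\circ .\tag{A.4}$$

Finally, $y_e=z^\top M_ez$ with $\mathrm{tr}M_e=0$, $2\,\mathrm{tr}(M_eM_{e'})=H_{ee'}$ and $\|\sum_ev_eM_e\|_2\le C\|v\|_2/\sqrt N$. Therefore, for $\|v\|_2=o(\sqrt N)$,

$$\log\mathbb Ee^{\langle v,y\rangle}=\tfrac12v^\top Hv\,\big(1+O(\|v\|_2/\sqrt N)\big).\tag{A.5}$$

In particular, $\|y\|_\infty=O(\sqrt{\log p})$ w.h.p. Define $G(B)=\frac12y_B^\top H_{BB}^{-1}y_B$. Chernoff's bound over a $\kappa/4$-net of the $H_{BB}$-unit sphere gives

$$\mathbb P(G(B)\ge x)\le C_\kappa^{|B|}e^{-(1-\kappa)x}\qquad\text{for }x=o(N).\tag{A.6}$$

### A.2 The Likelihood on Sparse Supports

The *slice* of a set $E$ with $|E|\le p^{1+2\sigma}/4$ is the space of $(\alpha,\beta)$ with $\beta$ supported on $E$.

Let $\mathcal A_k$ consist of all multiples of two kinds of matrices. The first are $P=\Sigma_k^{1/2}V\Sigma_k^{1/2}$ with $V$ symmetric and $\|V\|_{0,0}\le p^{1+2\sigma}$. The second are $(P-I)(P+tI)^{-1}$ for such $P\succ0$ and $t>0$.

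**Lemma A.1.** W.h.p., for all nonempty $\mathcal K$ and all $V_k\in\mathcal A_k$,

$$|\langle\Xi,V_{\mathcal K}\rangle|\le C\sqrt{Np^{1-|\mathcal K|}D}\prod_{k\in\mathcal K}\|V_k\|_F+CD\prod_{k\in\mathcal K}\|V_k\|_2 .$$

*Proof.* Fix the support of $V$ and replace the inverse by the adjugate. Up to scaling, both families then lie in polynomial images of degree at most $p$. So the elements of $\mathcal A_k$ with unit Frobenius norm have a $p^{-2K}$-net of size $e^{o(D)}$. Apply Hanson–Wright with $t=D$ on the products of these nets. The approximation error is negligible, because w.h.p. each partial trace of $\Xi$ onto a nonempty set of modes has Frobenius norm at most $p^K\sqrt N\log p$. ∎

**Lemma A.2.** W.h.p., every positive definite point of any slice with $\Lambda\ge-D$ satisfies $\sum_k\|X_k\|_F^2\le CD$ and $\Lambda\le CD$.

*Proof.* Temporarily rescale so that $|P_k|=1$ for $k\ge2$, and put $\varrho^2=\sum_k\|\log P_k\|_F^2$. With $P=\bigotimes_kP_k$,

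$$\Lambda=-\frac n2\mathrm{tr}(P-I-\log P)-\frac12\langle\Xi,P-I\rangle,\qquad n\|\log P\|_F^2=\sum_kN_k\|\log P_k\|_F^2 .$$

When $\varrho\le1$, the first term is of order $-N\varrho^2$, and Lemma A.1 gives

$$-CN\varrho^2-C\sqrt{ND}\varrho\le\Lambda\le-cN\varrho^2+C\sqrt{ND}\varrho .\tag{A.7}$$

This proves both claims when $\varrho\le1$, since restoring the trace normalization moves each $P_k$ by $O(\varrho^2)$ in Frobenius norm.

Suppose that $\varrho>1$, and put $t=1/\varrho$. The function $t'\mapsto\Lambda(P^{t'})$ is concave, so $\Lambda(P^t)\ge-D$. Let $\psi$ be the logistic density. The integral formula for fractional powers gives

$$P_k^t-I=\frac{\sin\pi t}\pi\int_{\mathbb R}e^{tu}f_u(P_k)\,du,\qquad f_u(x)=\frac{e^u(x-1)}{(1+e^u)(x+e^u)}=\int_0^{\log x}\psi(u-w)\,dw .$$

Each $f_u(P_k)$ lies in $\mathcal A_k$. Let $h(w)$ count the eigenvalues $x$ of $P_k$ for which $w$ lies between $0$ and $\log x$. Minkowski's inequality and the identity $\int e^{tu}\psi(u)du=\pi t/\sin\pi t$ give

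$$\frac{\sin\pi t}\pi\int e^{tu}\|f_u(P_k)\|_F\,du\le t\int e^{tw}\sqrt{h(w)}\,dw\le C\sqrt{\log p}.$$

For the last step, note that $tw\le1$ wherever $h(w)>0$. On each half-line, $\int\sqrt h=\sum_ig_i(\sqrt i-\sqrt{i-1})$, where the $g_i$ are the corresponding values of $|\log x|$ in decreasing order. Now apply Cauchy–Schwarz.

Lemma A.1 then yields $\Lambda(P^t)\le-cN+C(\log p)^{K/2}\sqrt{ND}<-D$, a contradiction. ∎

Since $\Lambda=0$ at the truth, the maximum over each slice and the optimum of (3.2) are attained. They lie in the interior of

$$\mathcal F=\Big\{\sum_k\|X_k\|_F^2\le p^{1+6\sigma}\Big\}.$$

Call $\beta$ *flat* if it belongs to a slice and $\|X_k(\beta)\|_2\le p^{2\sigma}/2$ for all $k$. Let $\ell(\beta)$ be the maximum of $\Lambda(\alpha,\beta)$ over $\alpha$ within $\mathcal F$, attained at $\alpha(\beta)$.

**Lemma A.3.** W.h.p., the following hold.

(a) On the intersection of $\mathcal F$ with any slice, $\|\nabla^2\Psi\|_2\le p^{-4\sigma}$. In particular, $\Lambda$ is strongly concave there.

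(b) For flat $\beta$, we have $\|\alpha(\beta)-y_0\|_F=o(1)$. At $(\alpha(\beta),\beta)$, we have $\partial_e\Lambda=y_e-(H\beta)_e+O(p^{-\sigma})$ for every $e\in\mathcal E$.

(c) For flat $\beta$, we have $|\partial_e\partial_{e'}\ell|\le W_{ee'}$. Here $W$ is deterministic and symmetric, $|H_{ee'}|\le W_{ee'}\le C$, and the row sums of $W$ are at most $p^{1-\sigma}$.

*Proof.* (a) Use the coordinates $\beta_e$ and a fixed orthonormal basis for $\alpha$. By Hanson–Wright, the terms with $|\mathcal K|=2$ contribute $O(\log p/\sqrt{Np})$ to each entry of $\nabla^2\Psi_{\rm mix}$. Terms with $|\mathcal K|\ge3$ occur only if $K\ge3$, in which case $N\ge cp^2$. By Lemma A.1, they contribute $O(p^{-3/2+6\sigma})$.

So every entry of $\nabla^2\Psi_{\rm mix}$ is at most $p^{-1-\delta/4}$ in magnitude, and a slice has $O(p^{1+2\sigma})$ coordinates. Also, with $Q=I-P_k^{-1}$,

$$\nabla^2\Psi_{\det}[U,V]=\mathrm{tr}(QUV)+\mathrm{tr}(QVU)-\mathrm{tr}(QUQV),\tag{A.8}$$

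and $\|Q\|_2=O(p^{3\sigma-\delta/2})$ on $\mathcal F$. This proves (a).

(b) Consider the points with $\|X_k\|_2\le p^{2\sigma}$ for all $k$. There $\|\Delta_k\|_2\le\omega:=Cp^{2\sigma}/\sqrt N$ and $\|\Delta_k\|_F\le\sqrt p\,\omega$. The gradient of $\Psi_{\det}$ in $X_k$ is $\sqrt{N_k/2}\,\Delta_k^2P_k^{-1}$. Lemma A.1 bounds the derivative of $\Psi_{\rm mix}$ in any unit direction from $\mathcal A_k$ by $C\sqrt D\,\omega$. Both are $O(p^{4\sigma-\delta/2})=o(p^{-\sigma})$.

Each entry of $\Sigma_k^{-1/2}y_{0,k}\Sigma_k^{-1/2}$ is $O(\sqrt{\log p})$ w.h.p., and the degree is bounded. So $\|y_{0,k}\|_2=O(\sqrt{\log p})$. The bounds above therefore apply near $(y_0,\beta)$, and at that point $\nabla_\alpha\Lambda=\nabla_\alpha\Psi$. Strong concavity and (A.1) give (b).

(c) We have

$$\nabla^2\ell=-H+\nabla^2_{\beta\beta}\Psi+\nabla^2_{\beta\alpha}\Psi\,(I-\nabla^2_{\alpha\alpha}\Psi)^{-1}\nabla^2_{\alpha\beta}\Psi .$$

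In the region considered in (b), (A.8) and the entrywise bound give

$$\|\nabla_\alpha\partial_e\Psi\|_F=O(p^{-1/2-\delta/4}).\tag{A.9}$$

Hence we may take

$$W_{ee'}=|H_{ee'}|+p^{-1/2-\delta/4}\|A_eA_{e'}\|_*+2p^{-1-\delta/4},$$

where the middle term is omitted across modes.

To bound the row sums, write $A_{e'}=B_{e'}-\Pi B_{e'}$, where $B_{e'}=\Sigma_k^{1/2}U_{e'}\Sigma_k^{1/2}$ and $\Pi$ projects onto $\mathcal L_k$. Then

$$\sum_{e'}\|A_eB_{e'}\|_*\le Cp\sum_i\|A_e\Sigma_k^{1/2}e_i\|_2\le Cp^{3/2}.$$

Moreover, $\sum_{e'}\|\Pi B_{e'}\|_F^2\le\nu^2\dim\mathcal L_k=O(p)$, so $\sum_{e'}\|A_e\Pi B_{e'}\|_*\le Cp^{3/2}$ as well. ∎

### A.3 The Candidate Edges

For a weight matrix $w$ and sets $a,b$, we write $w(a,b)$ for the sum of the entries in $a\times b$.

**Lemma A.4.** Let $w\ge0$ be a symmetric matrix on at most $p^3$ points, with row sums at most $\zeta$. Let $Z$ be a random set of points with $\mathbb P(B\subseteq Z)\le C_{|B|}\rho^{|B|}$ for all $B$ of bounded size. Fix $A,\chi>0$, and let $h\ge\zeta\rho p^\chi$. There is $r=r(A,\chi)$ such that, with probability $1-O(p^{-A})$, the following hold for every point $a$.

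(a) The component of $a$ in $Z\cup\{a\}$, under links of weight at least $h$, has at most $r$ points.

(b) The weights below $h$ from $a$ to $Z$ sum to at most $rh$.

With the same probability, a given set $\mathcal W$ satisfies $|Z\cap\mathcal W|\le r(1+|\mathcal W|\rho p^\chi)$.

*Proof.* Each point has at most $\zeta/h$ links, so (a) fails at $a$ with probability at most $C_rr!(\zeta\rho/h)^r$. If (b) fails, sum the products of these weights over ordered $r$-tuples of distinct points of $Z$. The sum is at least $h^r$, while its expectation is at most $C_r(\zeta\rho)^r$. Take $r\ge(A+3)/\chi$. The last claim follows by the same argument with unit weights on $\mathcal W$. ∎

We now split the noise into stages. Let $T=\lceil4/\tau\rceil$ and $\eta_j=p^{-j\tau}$. Realize the data as $z=z^{(T)}$, where

$$z^{(j)}=\sqrt{1-\eta_j^2}\,z^{(j-1)}+\eta_j\xi^{(j)}$$

and $z^{(0)},\xi^{(1)},\dots,\xi^{(T)}$ are independent standard Gaussian vectors. Each $z^{(j)}$ is standard Gaussian, so the preceding lemmas hold at every stage. Superscripts indicate the stage, and from now on $G$ is computed from $y^{(0)}$.

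Call $B\subseteq\mathcal E$ *$\lambda$-hot* if it is connected and $G(B)\ge\lambda|B|$. Call $e$ *strong* if $G(\{e\})\ge\lambda_1$. Let $\mathcal C$ be the union of the $\lambda_4$-hot sets of size at most two.

**Lemma A.5.** W.h.p., the following hold.

(a) No $\lambda_4$-hot set has size between $3$ and $p^{1+2\sigma}$. Each mode has at least $p^{1+\kappa/2}$ strong pairs.

(b) Each vertex belongs to at most $p^\sigma$ pairs of $\mathcal C$.

(c) The set $\mathcal C$ splits into *blocks* of bounded size, determined by $z^{(0)}$, such that $W(a,\mathcal C\setminus a)=O(p^{-\sigma/2})$ for each block $a$.

(d) For each $e\in\mathcal E$, there is a union $\mathcal N_e$ of boundedly many blocks with $W(e,\mathcal C\setminus\mathcal N_e)=O(p^{-\sigma/2})$ and $\|y^{(0)}_{\mathcal N_e}\|_2\le C_0\sqrt{\log p}$. The constant $C_0$ does not depend on $R$.

*Proof.* (a) There are at most $Kp^2C^t$ connected sets of size $t$. By (A.6), each is hot with probability at most $C^tp^{-(1-5\kappa)t}$. Summing over $t\ge3$ gives $o(1)$.

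For the second claim, fix a mode with $\bar p\asymp p^2$ pairs. Put $u_e=y^{(0)}_e/\sqrt{H_{ee}}$, $t^2/2=(1-3\kappa/4)\log p$ and $S=\sum_ee^{tu_e-t^2/2}$. By (A.5), $\mathbb ES\sim\bar p$. Each $u_e$ has correlation above $t^{-3}$ in magnitude with only $O(t^6)$ variables. Hence

$$\mathbb ES^2\le(1+o(1))\bar p^2+O(\bar pt^6e^{t^2})=(1+o(1))\bar p^2,$$

and $S\sim\bar p$ w.h.p. Let $a=(\log p)^{1/4}$. Applying (A.5) at $t\pm a$ shows that the terms with $|u_e-t|>a$ have expected sum $O(\bar pe^{-a^2/2})$. So at least $\frac12\bar pe^{-t^2/2-at}\ge p^{1+\kappa/2}$ pairs have $u_e\ge t-a$, and these pairs are strong.

(b)–(d) Let $Z$ be a maximal subset of $\mathcal C$ with all distances greater than $3R$. Any $t$ points of $Z$ lie in $t$ mutually non-adjacent hot sets of size at most two. By (A.4) and (A.6), $Z$ satisfies the hypothesis of Lemma A.4 with $\rho=p^{-1+7\kappa}$.

Let $w(e,e')$ be the total $W$-weight between the balls of radius $3R$ around $e$ and $e'$. Apply Lemma A.4 with $\zeta=O(p^{1-\sigma})$, $\chi=\sigma/4$, $h=p^{-\sigma/2}$ and $A=2$. The resulting $r$ does not depend on $R$.

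The balls around the points of $Z$ cover $\mathcal C$, and overlapping balls have linked centers. Let the blocks be the parts of $\mathcal C$ covered by the linked components of $Z$. This gives (c).

Let $\mathcal N_e$ be the union of the blocks that arise from the component of $e$ in $Z\cup\{e\}$. It lies in $r$ balls. Now (A.6) and a union bound over the $(Kp^2)^r$ choices of balls give (d).

For (b), apply the last claim of Lemma A.4 to the $O(p)$ pairs with an endpoint within graph distance $3R$ of the vertex. ∎

We now fix $R$ so large that (A.4) holds and $\nu^4\vartheta^RC_0\le\kappa/(20\nu)$.

### A.4 Interactions between Candidates

Let $\mathcal B$ be the set of $\beta$ supported on $\mathcal C$ with $\|\beta\|_\infty\le\log p$. On $\mathcal B$ we have $\|H\beta\|_\infty=O(\log p)$ by Lemma A.5(d). So every $\beta\in\mathcal B$ is flat, by (A.2) and Lemma A.5(b).

For $E\subseteq\mathcal C$, let $\beta_j^E$ maximize $\ell^{(j)}$ over the vectors of $\mathcal B$ supported on $E$, and let $F_j(E)$ be the maximum. Define $\bar\beta^E$ block by block: on $B=E\cap a$ it equals $H_{BB}^{-1}y^{(0)}_B$, and outside $E$ it is zero. The *gain* of a move $Y\subseteq\mathcal C$ is

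$$\mathsf g_j(Y;E)=F_j(E\triangle Y)-F_j(E).$$

Finally, put $g^{(j)}_e=2\xi^{(j)\top}M_ez^{(j-1)}$. Given the earlier stages, $g^{(j)}$ is a centered Gaussian vector. By Hanson–Wright, w.h.p. its covariance is $2H+o(1)$ entrywise and $\|g^{(j)}\|_\infty\le\log p$.

**Lemma A.6.** W.h.p., the following hold for all $j$ and all $E\subseteq\mathcal C$.

(a) We have $\|\beta_j^E-\bar\beta^E\|_\infty=O(p^{-\tau}\log p)$, and $F_j(E)$ is the maximum of $\Lambda^{(j)}$ on the slice of $E$.

(b) Deleting $e\in E$ lowers $F_j$ by $O((\beta_j^E)_e^2)=O(\log p)$. Adding a strong pair whose block misses $E$ raises $F_j$ by at least $\lambda_1-o(1)$.

(c) There is a symmetric matrix $J\ge0$ on the blocks, determined by $z^{(0)}$, with row sums at most $p^{-4\tau}$ and the following property. A change to $E$ inside a block $b$ alters the gain of a move inside another block $a$ by at most $J(a,b)$.

(d) For $j\ge1$ and $Y$ of bounded size,

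$$\mathsf g_j(Y;E)=\mathsf g_{j-1}(Y;E)+\eta_j\langle g^{(j)},\bar\beta^{E\triangle Y}-\bar\beta^E\rangle+O(\eta_{j+1}\log^2p).$$

*Proof.* We first compare consecutive stages. Diagonalizing a $2\times2$ quadratic form shows that $(\Xi^{(j)}-\Xi^{(j-1)})/\eta_j$ is the difference of two matrices, each distributed as $\Xi$. The earlier bounds on the noise therefore apply to it. In particular:

- $\|y^{(j)}-y^{(j-1)}\|_\infty\le\eta_j\log p$;
- the gradient of $\Psi_{\rm mix}$ changes by $O(\eta_jp^{-\sigma})$;
- by strong concavity, $\alpha(\beta)$ moves by $O(\eta_j\sqrt p\log p)$.

Expanding the quadratic form also gives $y^{(j)}_e-y^{(j-1)}_e=\eta_jg_e^{(j)}+O(\eta_j^2\log p)$. Together with (A.9), we obtain on $\mathcal B$

$$\|\nabla\ell^{(j)}-\nabla\ell^{(j-1)}-\eta_jg^{(j)}\|_\infty=O(\eta_{j+1}\log p).\tag{A.10}$$

(a) Let $B=E\cap a$. By Lemmas A.3(b) and A.5(c), for $\beta\in\mathcal B$ supported on $E$,

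$$\nabla_B\ell^{(j)}(\beta)=H_{BB}(\bar\beta^E_B-\beta_B)+O(p^{-\tau}\log p).$$

Since $\|\bar\beta^E\|_\infty=O(\sqrt{\log p})$, we may test the optimality of $\beta_j^E$ against $\bar\beta^E_B$. This gives the first claim. The box constraint is thus inactive, and Lemmas A.2 and A.3(a) give the second.

(b) For a deletion, set the coordinate to zero and use the bounded Hessian. For an addition, set it to $y_e^{(0)}/H_{ee}$ and use the gradient formula above.

(c) Let two sets differ only in block $b$. Let $u_c$ be the Euclidean distance between their maximizers on block $c$. Then $u_b=O(\log p)$. Strong concavity in block $c$ gives $u_c\le C\sum_{c'\ne c}W(c,c')u_{c'}$ for $c\ne b$.

Write $\bar W$ for the matrix with off-diagonal entries $CW(c,c')$ and zero diagonal. Its row sums are $O(p^{-\sigma/2})$, so

$$u\le C\log p\,(I-\bar W)^{-1}\mathbf 1_b .\tag{A.11}$$

The same bound holds if the coordinates of block $a$ are frozen at a common value. The two partially maximized functions of those coordinates therefore have gradients that differ by at most $(\bar Wu)_a$. Their difference is thus constant up to $O((\bar Wu)_a\log p)$. We may take $J=C\log^2p\,\bar W(I-\bar W)^{-1}$.

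(d) The bound in (a) and (A.11) also hold for $(1-t)\ell^{(j-1)}+t\ell^{(j)}$, with maximizers $\beta^E_{(t)}$, for $t\in[0,1]$. Hence $\beta^{E\triangle Y}_{(t)}-\beta^E_{(t)}$ is within $O(p^{-\tau}\log p)$ of $\bar\beta^{E\triangle Y}-\bar\beta^E$ in $\ell_1$ norm. With $f=\ell^{(j)}-\ell^{(j-1)}$, the envelope theorem gives

$$\mathsf g_j(Y;E)-\mathsf g_{j-1}(Y;E)=\int_0^1\big[f(\beta_{(t)}^{E\triangle Y})-f(\beta_{(t)}^E)\big]dt .$$

Now apply (A.10). ∎

By (a), $F_T$ equals $F$ on subsets of $\mathcal C$, up to an additive constant. Lemma A.3(b) also gives $F(B)-F(\emptyset)=G(B)+o(1)$ uniformly over $|B|\le2$. Therefore $\widehat{\mathcal C}\subseteq\mathcal C$, and $\widehat{\mathcal C}$ contains every $\lambda_2$-hot set of size at most two.

**Lemma A.7.** If $C_*$ is large enough, then w.h.p. the following holds at every stage and for all budgets in (4.2). Every global minimizer of (3.2) lies in the slice of a balanced subset of $\widehat{\mathcal C}$.

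*Proof.* Let a minimizer $\theta$ vanish on a set $M$ of true edges, of which $M_k$ lie in mode $k$. Pad its false edges to a set $E$ with exactly $b_k+|M_k|$ pairs in mode $k$. Let $E^+$ be the union of the $\lambda_2$-hot components of $E$, and let $E^-=E\setminus E^+$. By Lemma A.5(a), $E^+\subseteq\widehat{\mathcal C}$. Put $\beta^+=\beta_j^{E^+}$ and $\theta^+=(\alpha(\beta^+),\beta^+)$.

On the slice of $E$, the gradient $u$ of $\Lambda^{(j)}$ at $\theta^+$ is supported on $E^-$. Each $e\in E^-$ is at distance greater than $R$ from $E^+$. By (A.3) and Lemma A.5(d),

$$|(H\beta^+)_e|\le\nu^4\vartheta^RC_0\sqrt{\log p}+o(1),\qquad\text{so}\qquad|u_e-y_e^{(0)}|\le\frac\kappa{10\nu}\sqrt{\log p}.$$

No component $B$ of $E^-$ is $\lambda_2$-hot. Hence

$$\tfrac12u_B^\top H_{BB}^{-1}u_B\le(\sqrt{1-2\kappa}+\kappa/10)^2|B|\log p\le(1-1.79\kappa)|B|\log p .$$

Next, $\|H\beta^+\|_\infty=O(\sqrt{\log p})$. By (A.2) and Lemma A.3(b), the factors at $\theta^+$ are entrywise within $O(\sqrt{\log p/N})$ of the truth. So (4.1) gives $\sum_k\|X_k(\theta)-X_k(\theta^+)\|_F^2\ge cC_*^2|M|\log p$.

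Expand $\Lambda^{(j)}$ around $\theta^+$ using Lemma A.3(a). Spend a fraction $\kappa/20$ of the quadratic term on the last inequality, and maximize the rest using (A.4). This gives

$$\Lambda^{(j)}(\theta)\le F_j(E^+)+(1-3\kappa/2)|E^-|\log p-cC_*^2|M|\log p .$$

On the other hand, replace $E^-$ by equally many strong pairs in each mode, taken from distinct blocks that miss $E^+$. This is possible because $\gamma<\kappa/2$. Then delete $|M_k|$ pairs from mode $k$. The resulting set is balanced, and by Lemma A.6(b) its value is at least

$$F_j(E^+)+(\lambda_1-o(1))|E^-|-C|M|\log p .$$

For large $C_*$, the optimality of $\theta$ forces $E^-=M=\emptyset$. ∎

### A.5 Eliminating the Near-Ties

Call a balanced $E\subseteq\widehat{\mathcal C}$ *stable* if no balanced $E'\subseteq\widehat{\mathcal C}$ with $|E\triangle E'|\le L$ has $F(E')>F(E)+p^{-6}$.

**Lemma A.8.** If $L$ is a large enough constant, then w.h.p., for all budgets in (4.2), any two stable sets differ in at most $L$ elements.

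*Proof.* Let $E_j$ maximize $F_j$ over the balanced subsets of $\mathcal C$, with ties broken by a fixed rule. By Lemma A.7 its fit is a global optimum at stage $j$. The proof of that lemma applies to any padding, so $E_j\subseteq\widehat{\mathcal C}$.

Let $\mathcal S_j$ consist of $E_j,\dots,E_T$ and all stable sets. Put $\chi=\tau/(3T)$ and $\omega_j=\eta_{j+1}p^\chi$. Every $E\in\mathcal S_j$ has two properties.

(P1) Every move of bounded size at most $L$ that lies in $\widehat{\mathcal C}$ and keeps $E$ balanced has $\mathsf g_j(Y;E)\le o(\omega_j)$. This follows by summing Lemma A.6(d) over the later stages.

(P2) We have $|\bar\beta^E_e|\ge1/2$ for all $e\in E$. Otherwise, by Lemma A.6(a,b), exchanging $e$ for a strong pair from an unused block would gain $\lambda_1-O(1)$.

We construct a family $\mathcal U_j$ of disjoint *cells*, determined by the stages up to $j$. Each cell is a union of boundedly many blocks, and the following hold.

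(I1) All sets of $\mathcal S_j$ agree outside the cells.

(I2) The $J$-weight from any cell to all other cells is at most $\zeta_j=p^{-4\tau+j(3\chi-\tau)}$.

(I3) For $j\ge1$, we have $|\mathcal U_j|\le C+p^{-\tau/2}|\mathcal U_{j-1}|$.

Let $\mathcal U_0$ be the family of blocks, and suppose that $\mathcal U_{j-1}$ has been built. Note that $\zeta_{j-1}\le\eta_{j+2}=o(\omega_j)$. By Lemma A.6(c) and telescoping, the gain of a move in one cell changes by $o(\omega_j)$ under arbitrary changes in the other cells. In particular, the gains of moves in boundedly many distinct cells are additive up to $o(\omega_j)$.

*Step 1: a disagreement requires a near-tie.* The *type* $v\in\mathbb Z^K$ of a move inside a cell is the change it makes to the numbers of pairs of $E_j$ in the $K$ modes. There are boundedly many types. Any finite collection of types with sum zero splits into zero-sum groups of size at most a constant $q$. Indeed, by Dickson's lemma, only finitely many zero-sum multisets over a finite set are minimal.

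For each type $v$, rank the cells that have a nonempty move of that type by the best gain $\mathsf g_j(\cdot\,;E_j)$ of such a move. *Mark* the first $q+1$ cells, or all of them if there are fewer. Let $t_v$ be the best gain of the last marked cell. The total number of marked cells is bounded.

Let $E\in\mathcal S_j$. By (I1) for $j-1$, the set $E\triangle E_j$ splits into nonempty moves $Y_a$ in distinct cells $a$. Their types sum to zero. Consider one zero-sum group of at most $q$ of these moves. Undoing the group in $E$ is allowed in (P1), so

$$\sum_{a\text{ in the group}}\mathsf g_j(Y_a;E_j)\ge-o(\omega_j).$$

Suppose that the group contains a move $Y_a$ of type $v$ in an unmarked cell. Then $\mathsf g_j(Y_a;E_j)\le t_v$, and some cell marked for $v$ lies outside the group. Replace $Y_a$ by that cell's best move of type $v$. The modified group keeps $E_j$ balanced, so its joint gain is at most zero. Comparing the two groups, we obtain

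$$|\mathsf g_j(Y_a;E_j)-t_v|=o(\omega_j).\tag{A.12}$$

*Step 2: near-ties are rare.* Let $\tilde t_v$ be $t_v$ rounded to a multiple of $\omega_j$. Let $Z$ be the set of cells $a$ for which there are $Y,Y'\subseteq a$ and a type $v$ such that, with $E'=E_{j-1}\triangle Y'$ and $x=\bar\beta^{E'\triangle Y}-\bar\beta^{E'}$,

$$\|x\|_2\ge\tfrac12,\qquad\big|\mathsf g_{j-1}(Y;E')+\eta_j\langle g^{(j)},x\rangle-\tilde t_v\big|\le2\omega_j .\tag{A.13}$$

Every cell in (A.12) belongs to $Z$. To see this, take $Y=Y_a$ and $Y'=(E_j\triangle E_{j-1})\cap a$. Then $E'$ differs from $E_j$ only in other cells, so Lemma A.6(d) gives the second condition. The first follows from (P2), since each element of $Y_a$ lies in exactly one of $E$ and $E_j$.

Now condition on the stages before $j$, and treat the thresholds $\tilde t_v$ as fixed numbers. Only $g^{(j)}$ is then random in (A.13). Vectors $x$ from distinct cells have disjoint supports of bounded size. So for any bounded number of cells, the variables $\langle g^{(j)},x\rangle$ have covariance at least $I/(4\nu^2)$, and hence a bounded joint density.

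Each cell offers boundedly many choices of $(Y,Y',v)$. Thus $Z$ satisfies the hypothesis of Lemma A.4 with $\rho=\omega_j/\eta_j=p^{\chi-\tau}$.

*Step 3: the remaining cells interact less.* Apply Lemma A.4 to the $J$-weights between cells, with $h=\zeta_{j-1}p^{2\chi-\tau}$. Since $|t_v|=O(\log p)$, there are polynomially many choices of rounded thresholds and of budgets. Choose $A$ large enough to cover all of them.

Let the cells of $\mathcal U_j$ be the linked components of the union of $Z$ and the marked cells. By Lemma A.4(a), applied also at each marked cell, these have bounded size. By Lemma A.4(b), each has weight $O(h)\le\zeta_j$ to the others, which is (I2). The last claim of Lemma A.4 gives (I3), and Steps 1 and 2 give (I1).

Since $|\mathcal U_0|\le p^2$ and $T\tau/2\ge2$, the cells of $\mathcal U_T$ have bounded total size. None of the size bounds in the construction depends on $L$. Choose $L\ge2$ larger than this total and than the size of every grouped move used in Step 1. Then (I1) for $j=T$ proves the lemma. ∎

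### A.6 Proof of Theorem 4.2

*Initialization.* We have $\mathbb ES_k=a_k\Sigma_k$, where $a_k=\prod_{l\ne k}\mathrm{tr}\Sigma_l/m_l$ is bounded above and below. By Hanson–Wright, w.h.p. every entry of $S_k-a_k\Sigma_k$ is $O(\sqrt{\log p/N})$.

The vector $w^*=\Omega_k^*e_j/a_k$ has bounded $\ell_1$ norm, so it is feasible in Step 1 when $c_1$ is large. The solution $w$ then has bounded $\ell_1$ norm too, and

$$w-w^*=a_k^{-1}\Omega_k^*\big[(a_k\Sigma_k-S_k)w+(S_kw-e_j)\big]$$

has entries $O(\sqrt{\log p/N})$. The same holds if the linear program is solved only to within a factor of two, so its data may be rounded.

For suitable $c_2$ and large $C_*$, thresholding recovers the true supports. Up to scaling, the initial factors have squared Frobenius error $O(p\log p/N)=o(1)$. They are therefore positive definite, and (A.7) gives $\Lambda\ge-D$.

*Algorithm 1.* While $\Lambda\ge-D$, Lemma A.2 shows that the normalized factors have eigenvalues bounded above and below. Let $\mathrm{gap}$ be the difference between the maximum of $\Lambda$ on the slice and its current value. Then

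$$N\sum_k\|\Gamma_k\|_F^2\asymp\|\nabla\Lambda\|_2^2\asymp\mathrm{gap}\le CD .$$

The first relation holds because the change of coordinates is well conditioned, and because rescaling any factor has the same effect as rescaling the first. The second follows from Lemma A.3(a). In particular, $\|\Gamma_k\|_F=o(1)$.

As a function of $\Omega_k$, the objective $m_kq_n$ is an affine function minus $\log|\Omega_k|$, so its Hessian is bounded near the iterate. For a small constant $\mu$, each step therefore keeps the factors positive definite and shrinks the gap by a constant factor. So $O(\log(p/\varepsilon))$ steps give accuracy $\varepsilon$ in both $\Lambda$ and $q_n$.

*Algorithm 2.* A balanced subset of $\widehat{\mathcal C}$ exists by Lemma A.5(a). The values of $F$ span an interval of length $O(D)\le p^2$, and each exchange gains at least $p^{-7}$. So Step 3 stops after at most $p^9$ exchanges, each found among $p^{O(L)}$ sets, and it stops at a stable set.

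By Lemma A.7, every global minimizer lies in the slice of a balanced subset of $\widehat{\mathcal C}$. That subset is stable because it is optimal. By Lemma A.8, it is examined in Step 4. Every point produced in Step 4 is feasible, which completes the proof. ∎

### A.7 Proof of Corollary 4.4

Form a balanced set $E$ from strong pairs in distinct blocks. There are at least $\prod_k(p^{1+\kappa/2}/2)^{b_k}/b_k!\ge p^{\gamma b/2}$ such sets.

At the maximizer on the slice of $E$, the gradient vanishes on the support. All $s_k$ entries of the support have magnitude at least $c\sqrt{\log p/N}$, by Lemma A.6(a) and the entrywise bound in the proof of Lemma A.7. By Lemma A.3(b), the other entries of $m_k\nabla_kq_n$ are $O(\sqrt{\log p/N})$. So this point is fixed when the step size is small. By Lemma A.8, at most $(Kp^2+1)^L$ balanced subsets of $\widehat{\mathcal C}$ are optimal. ∎

## B PROOF OF THEOREM 4.5

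There is a constant $a>0$ for which the following problem is NP-hard (Berman and Karpinski, 1999). Given a graph of maximum degree three on $v$ vertices and an integer $t_0$, distinguish independence number at least $t_0$ from independence number at most $t_0-av$.

### B.1 The Construction

Create vertices $u'$ and $u''$ for each vertex $u$, and a vertex $w$ for each edge $u_1u_2$. Add *light* edges $u'u''$, $u_1''w$ and $u_2''w$. Add *heavy* edges $u_1'w$, $u_2'w$ and $u_1''u_2''$. The maximum degree is at most seven.

Two light edges *conflict* if they lie in a common triangle. The conflict graph is the input graph with every edge subdivided twice. Its independence number $\iota$ therefore exceeds that of the input by the number of input edges. It is thus hard to distinguish $\iota\ge t_1$ from $\iota\le t_1-av$ for a given $t_1\le4v$. If a set $M$ of light edges contains $x(M)$ conflicting pairs, then

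$$|M|-x(M)\le\iota .\tag{B.1}$$

Add isolated vertices until $p=\lceil8v/\eta\rceil$, taking $\eta=1$ in part 2. Let $\mathbf B$ and $\mathbf L$ be the adjacency matrices of the heavy and light edges, and let $\mathbf L_M$ be that of $M$. For a small constant $c$, put

$$\Omega_1^*=I-c\mathbf B-\sqrt{2\Gamma/N}\,\mathbf L,\qquad s_1=s_1^*-2t,$$

and let $\Omega_k^*=I$ and $s_k=p$ for $k\ge2$. In part 1, take $\Gamma=\log^2p$ and $t=t_1$. In part 2, take $\Gamma=(1-c)\log p$ and $t=0$. For large $p$, these instances satisfy the respective weakened hypotheses.

### B.2 The Optimal Value

Below, the constants in $O(\cdot)$ do not depend on $c$. Both (A.6) and Lemma A.5(a) hold for every small fixed $\kappa$, and we take $\kappa\le c^2$. Since $\mathrm{tr}(\mathbf B\mathbf L_M^2)=2x(M)$,

$$\tfrac12\mathrm{tr}(\Sigma_1\mathbf L_M)^2=|M|+2cx(M)+O(c^2v),\qquad\tfrac12\mathrm{tr}(\Omega_1^*\mathbf L_M)^2=|M|-2cx(M)+O(c^2v).\tag{B.2}$$

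W.h.p., $\Psi=o(p)$ at every point of a slice with $\sum_k\|X_k\|_F^2=O(D)$, by Lemma A.3(a). Let $\mathcal Q$ be the set of $O(v)$ pairs of $\mathcal E$ within distance one of a light edge. By Markov's inequality, w.h.p. $\|y_0\|_F^2+\|y_{\mathcal Q}\|_2^2=o(\Gamma p)$.

*Upper bound.* Take a feasible point with $\Lambda\ge-D$. By Lemma A.2, it retains every heavy edge. Suppose that it omits the set $M$ of light edges and uses the set $E$ of false edges. Then $|E|\le|M|-t$.

Put $Y=\sqrt\Gamma\,\Omega_1^{*1/2}\mathbf L_M\Omega_1^{*1/2}$. Since the entries on $M$ vanish, $\langle Y,X_1\rangle=2\Gamma|M|$. Add $\langle Y,X_1\rangle-2\Gamma|M|$ to (A.1) and maximize over the whole slice. With $\phi_e=\langle Y,A_e\rangle$, this gives

$$\Lambda\le\tfrac12\|Y\|_F^2-2\Gamma|M|+\tfrac12(y+\phi)_E^\top H_{EE}^{-1}(y+\phi)_E+o(\Gamma p).$$

By (A.2), $\phi=H\phi'$, where $\phi'_e=\sqrt\Gamma\langle\Omega_1^*\mathbf L_M\Omega_1^*,U_e\rangle$. The vector $\phi'$ is supported on $\mathcal Q$ and has norm $O(c\sqrt{\Gamma v})$. Also, $\|H-I\|_2=O(c)$.

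There are at most $e^{u\log p+p}$ sets of $u$ pairs in mode one. So (A.6) gives, w.h.p., $G(E)\le|E|\log p+O(c^2v\log p)$ uniformly over $|E|\le4v$, with $G$ now computed from $y$. In particular, $\|y_E\|_2^2=O(v\log p)$.

The terms involving $\phi$ are therefore $\langle\phi'_E,y_E\rangle+O(c^2\Gamma v)=O(c^2\Gamma v)$. Using (B.2), we obtain

$$\Lambda\le(|M|-t)\log p-\Gamma\big(|M|+2cx(M)\big)+O(c^2\Gamma v),\qquad|M|\ge t.\tag{B.3}$$

*Part 1.* If $\iota\ge t_1$, delete $t_1$ non-conflicting light edges from the truth. By (A.1) and (B.2), this feasible point has $\Lambda\ge-\Gamma t_1-O(c^2\Gamma v)$. If $\iota\le t_1-av$, then (B.1) and (B.3) give $\max\Lambda\le-\Gamma t_1-2ca\Gamma v+O(c^2\Gamma v)$.

*Part 2.* Here (B.1) and (B.3) give $\max\Lambda\le c\iota\log p+O(c^2v\log p)$. For the reverse inequality, take a conflict-free set $M$ of size $\iota$. Choose a constant $r$ with $\vartheta^r\le c^2$. By Lemma A.5(a), applied to $y$, we can select $\iota$ strong pairs in mode one at distance greater than $r$ from each other and from $\mathcal Q$.

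Put $\beta_e=y_e/H_{ee}$ on these pairs. By (A.3),

$$\langle y,\beta\rangle-\tfrac12\beta^\top H\beta\ge(1-O(c^2))\,\iota\log p,\qquad\|(H\beta)_{\mathcal Q}\|_2=O(c^2\sqrt{v\log p}).$$

By (A.2), we can then make the entries on $M$ vanish with an $\alpha_1$ that is within $O(c^2\sqrt{v\log p})$ of $\sqrt\Gamma\,\Sigma_1^{1/2}\mathbf L_M\Sigma_1^{1/2}$. The resulting point is feasible. By (A.1) and (B.2), it has

$$\Lambda\ge\iota\log p-\Gamma\iota-O(c^2v\log p)=c\iota\log p-O(c^2v\log p).$$

*Conclusion.* In both parts, for small enough $c$, the optimal values of $\Lambda$ in the two cases lie w.h.p. on opposite sides of a known threshold, with a margin of order $ca\Gamma v$. The reduction knows the model. It can therefore draw the samples to polynomial precision, run the assumed algorithm, and evaluate $\Lambda$ at the output. This decides the NP-hard problem with probability $2/3-o(1)$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
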